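# VILLE'S INEQUALITY WITH SHORT MEMORY: A log log t WINDOW IS NECESSARY AND SUFFICIENT FOR LENGTH-INDEPENDENT STOPPING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

SeqGuard interrupts a language model once a product of bets on detector p-values reaches $1/\alpha$. Its false-alarm guarantee requires each p-value to be calibrated given the whole past. We show that the same rule, at the same threshold, keeps level $\alpha$ over an unbounded horizon when the $t$-th p-value is calibrated only given the previous $O(\log(1/\alpha)+\log\log t)$ p-values. Dependence at longer range is arbitrary, with no Markov, mixing or stationarity condition. For one detector we also determine the worst case. Let $q_k$ be the exponentially small probability that $k$ independent fair bets end in profit. Windows of length $k$ add $\exp(\gamma)\,q_k\log T$ to the false-alarm rate by time $T$, to leading order on long horizons, where $\gamma$ is Euler's constant. Growing windows $k_t$ permit control at an infinite horizon if and only if $\sum_t q_{k_t}/t<\infty$. Our inequality also tolerates calibration error. This gives a train-conditional, infinite-horizon guarantee for un-inflated conformal p-values with unbounded bets, a case the SeqGuard paper leaves open.

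## 1 INTRODUCTION

A streaming hallucination monitor reads detector scores while an output is written and must decide when to cut it off. SeqGuard (Anonymous, 2026) does this by betting. It converts scores to p-values, converts p-values to payoffs, and stops when the product of the payoffs reaches $1/\alpha$. Its main theorem bounds the chance of ever stopping a faithful output by $\alpha$. The proof applies Ville's inequality, so it needs every p-value to be super-uniform given all earlier scores.

That hypothesis is hard to supply. The number of histories grows exponentially with the position, and SeqGuard's conditional tables record only a bin of the last score. This gap can break the guarantee. Take two independent uniform scores and repeat them, $U_1,U_2,U_1,U_2,\ldots$ Each score is independent of its predecessor, so every one-step population table is exact. Yet the wealth diverges whenever the first two bets show a profit. For SeqGuard's betting function this has probability above $0.078$, however small $\alpha$ is (§4.3).

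We determine how much of the past is needed. The key observation is that a late false alarm is a record of the wealth. Cut the path leading to it into short windows; their payoffs must have geometric mean above one. Within a calibrated window, a profit is exponentially unlikely. Windows may be arbitrarily dependent, but an alarm at time $t$ needs an average over the whole path to be large. The risk therefore accumulates once per doubling of time. A window length of order $\log\log t$ makes these risks summable.

**Contributions.** **(1)** We prove a finite-sample maximal inequality under windowed, approximate calibration, for any number of fused detectors (Theorem 1). With full windows and no error it is SeqGuard's bound. With windows of length $O(\log(1/\alpha)+\log\log t)$ it still gives level $\alpha$ for SeqGuard's betting function (Corollary 1). **(2)** We remove the p-value inflation from SeqGuard's train-conditional theorem at all lengths (Theorem 2). For stationary scores we also bound the false-alarm rate of its marginal tables from short prefixes (Proposition 1). **(3)** We prove matching lower bounds: the leading constant at finite horizons (Theorem 3), a series test at infinite horizons (Theorem 4), and the exact false-alarm floor for stationary streams (Theorem 5). The order $\log\log t$ is necessary for every deterministic monitor that reacts to persistently small p-values with at most linear delay (Proposition 2).

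## 2 RELATED WORK

**Monitoring generated text.** Our starting point is Theorems 1 and 2 of Anonymous (2026). Cho & Sun (2026) use a similar construction for generate-and-verify loops and also require calibration given the full history. Both papers treat misspecification through bounds that deteriorate with the horizon. E-valuator (Sadhuka et al., 2025) sets a threshold from the maxima of complete calibration trajectories. It needs no condition on dependence, but its guarantee covers only trajectories distributed like the calibration ones, including their lengths. We keep the threshold $1/\alpha$ and cover unbounded lengths from hypotheses on short windows.

**Finite reference sets.** Bates et al. (2023) adjust conformal p-values to make them valid given the calibration sample. Shaer et al. (2026) correct the bets with a confidence band, and Kuang & Xia (2026) obtain marginal validity from predictive rank martingales. These works concern independent null observations and modify the p-values or the bets. Theorem 2 modifies neither.

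**Ville's inequality beyond supermartingales.** Ming et al. (2026) extend the inequality of Ville (1939) to demi-supermartingales, and Chi et al. (2022) show that products of negatively dependent e-values are e-values. Both conditions keep the expected wealth at most one. Under our hypothesis it can be infinite, as in the repeating example above. Massiani et al. (2026) study asymptotic e-processes. Henzi & Ziegel (2022) treat the situation opposite to ours, with bets that are fair given the remote past only. The slack that overshoot creates in Ville's inequality is well known (see de la Peña et al., 2026), and we use it to absorb our remainder.

**Limited dependence.** Benjamini et al. (2006) study walks in which every $k$ steps are independent; we constrain only consecutive steps. Our series reduces to that of Spitzer (1956) when $k_t=t$, and summing over scales with weight $1/t$ recalls Davenport et al. (1963). Convex majorants are standard for merging dependent p-values (Rüschendorf, 1982; Vovk & Wang, 2020). Our stationary floor is a buffered failure probability (Rockafellar & Royset, 2010), and its factor $\exp(1)$ parallels the one for geometric means of p-values. We know of no earlier version of Theorems 1, 3 or 4.

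## 3 METHOD

### 3.1 SETTING

At checkpoint $t$, each of $m$ detectors produces a score and from it a p-value $p_t^{(j)}\in(0,1]$. Write $p_t$ for the vector of these p-values. All probabilities refer to a faithful output. We work with infinite streams. A finite output can be viewed as an initial piece of one, or padded with p-values equal to $1$, which cause no alarm. Horizons $T\le\infty$ are deterministic and logarithms are natural.

### 3.2 THE STOPPING RULE

A *calibrator* is a nonincreasing function $e:(0,1]\to[0,\infty)$ with $\int_0^1e\le1$ (Vovk & Wang, 2021). SeqGuard uses the *power mixture*

$$e(u)=\frac19\sum_{\kappa\in\{0.1,\ldots,0.9\}}\kappa u^{\kappa-1}.$$

Given weights $\omega_j\ge0$ that sum to one, and $\alpha\in(0,1)$, put

$$W_t^{(j)}=\prod_{s\le t}e(p_s^{(j)}),\qquad W_t=\sum_{j=1}^m\omega_jW_t^{(j)},\qquad \tau=\inf\{t:W_t\ge1/\alpha\}.$$

The false-alarm rate (FAR) is $\mathbb P(\tau<\infty)$. We leave this rule unchanged throughout.

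### 3.3 VALIDITY FROM A SHORT WINDOW, AND THE UN-INFLATED TABLE

A *schedule* is an integer sequence with $k_1=1$ and $k_t\le k_{t+1}\le k_t+1$. Let $t_0=\sup\{t:k_t=t\}$ be the last time at which the window covers the whole past. The *constant schedule of length $k$* is $k_t=\min(t,k)$.

**Assumption 1 (Windowed calibration).** *For some $\varepsilon\ge0$ and all $t$, $j$ and $u\in[0,1]$,*

$$\mathbb P\big(p_t^{(j)}\le u\mid p_{t-k_t+1},\ldots,p_{t-1}\big)\le u+\varepsilon .$$

SeqGuard's hypothesis implies this for every schedule, with $\varepsilon=0$. Fix $\theta\in(0,1]$ and a number

$$\rho\ \ge\ \int_0^1e(u)^\theta\,du+\varepsilon\,\bar e^{\,\theta},\tag{1}$$

where $\bar e$ is an almost sure bound on the payoffs. When $\varepsilon=0$, terms containing $\varepsilon$ are omitted and no such bound is needed. In that case Jensen's inequality allows $\rho<1$ for any $\theta<1$, unless $e=1$ almost everywhere.

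**Theorem 1 (Short-memory false-alarm control).** *Under Assumption 1, for every $\alpha\in(0,1)$ and $T\le\infty$,*

$$\mathbb P(\tau\le T,\ \tau<\infty)\ \le\ \alpha+m\varepsilon\min(t_0,T)+\Gamma_T,\qquad \Gamma_T=2m\sum_{t_0<t\le T}\frac{k_t\,\rho^{k_t}}{t}.\tag{2}$$

*Two refinements hold, separately or together.*

*(a) For the power mixture, the term $\alpha$ can be replaced by $\alpha/(1+m^{-4})$.*

*(b) For a stationary stream and the constant schedule of length $k$, the term $\Gamma_T$ can be replaced by $mk\rho^k$.*

The proof (Appendix A.1) uses a supermartingale argument only up to time $t_0$. After that it walks backward from the alarm in windows and applies the arithmetic–geometric mean inequality to their payoffs. For $k_t=t$ and $\varepsilon=0$ the right side of (2) is $\alpha$. For the constant schedule and $T\ge k$, we have $\Gamma_T\le2mk\rho^k\log(T/k)$. A very slowly growing window removes the dependence on $T$.

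**Corollary 1 (A $\log\log t$ window suffices).** *Let $\rho\in(0,1)$, $I=\log(1/\rho)$ and $c>1/I$. There is $C=C(\rho,c)$ such that, for every integer $k\ge C$, Assumption 1 with*

$$k_t=\min\{t,\ k+\lceil c\log\log(t+2)\rceil\}$$

*implies $\mathrm{FAR}\le\alpha+2mk\varepsilon+Cmk\rho^k$. For the power mixture, $\alpha$ can again be replaced by $\alpha/(1+m^{-4})$. In that case, for $\varepsilon=0$ and fixed $m$, we get $\mathrm{FAR}\le\alpha$ with $k=(1+o(1))\log(1/\alpha)/I$ as $\alpha\to0$.*

**Remark 1.** The wealth need not be a supermartingale, but optional stopping survives approximately. Let $\varepsilon=0$, $t_0<\infty$ and $\eta\in(0,1]$. There is an event $G$ with $\mathbb P(G^c)\le\eta^{-\theta}\Gamma_\infty$ such that $\mathbb E[W_\sigma\mathbf 1_G]\le1+\eta t_0$ for every finite stopping time $\sigma$ of the p-values. Bound (2) also holds for predictable calibrators. Each must satisfy (1), and the conditioning in Assumption 1 must include those used at times $t-k_t+1,\ldots,t$.

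We turn to finite tables. Suppose there are $N_{\rm cells}$ calibration cells, counted over all detectors, each holding $n$ i.i.d. scores from a law $F_c$. The test output is independent of the table. Each of its scores is assigned a cell $c$ by a fixed function of the past and has conditional law $F_c$ given that past. This is the model used in the proof of SeqGuard's Theorem 2. The un-inflated p-value is

$$p=\frac{1+\#\{\text{scores in the cell that are at most the test score}\}}{n+1}.$$

SeqGuard's theorem adds $\varepsilon_n=\sqrt{\log(2N_{\rm cells}/\delta)/(2n)}$ to every p-value. Without this inflation, its argument covers only bounded calibrators and bounded lengths. Both restrictions can be dropped.

**Theorem 2 (Train-conditional validity without inflation).** *Let $e$ be any calibrator that is not almost everywhere $1$, and put $\rho_0=\int_0^1e^{1/4}<1$. Suppose $\varepsilon_n(n+1)^{1/4}\le(1-\rho_0)/2$. With probability at least $1-\delta$ over the table,*

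$$\mathbb P(\tau<\infty\mid\text{table})\le\alpha+Cm\,\varepsilon_n\log(1/\varepsilon_n),$$

*where $C$ depends only on $e$. For the power mixture the first term can be replaced by $\alpha/(1+m^{-4})$, so the bound is at most $\alpha$ for all large $n$.*

The proof (Appendix A.2) works because (1) involves only a fractional moment of the payoff. The error of an empirical distribution function controls that moment even when it fails to control the mean.

### 3.4 WINDOWED AND MARGINAL TABLES

**Windowed tables.** Population tables can meet Assumption 1 for any law of the scores. Define the p-values recursively: evaluate the conditional distribution function of the current score given the previous $k_t-1$ p-value vectors, and round up to a multiple of $1/d$. The result is conditionally super-uniform. Position $t$ then needs at most $d^{m(k_t-1)}$ contexts, against $d^{m(t-1)}$ for the full history. Under Corollary 1 this number is polynomial in $1/\alpha$ and $\log t$. The context here consists of earlier *p-values*; conditioning on a window of raw scores is a different requirement.

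**Marginal tables.** The tables that SeqGuard deploys give no conditional calibration. If the stream is eventually stationary, the record argument still bounds their FAR by the mean of an observable statistic. Regard the tables as fixed.

**Proposition 1 (A certificate from prefixes).** *Suppose $(p_t)_{t>a}$ is stationary and all log-payoffs lie in $[-b,B]$, with $b,B>0$. For integers $k,N\ge1$ let*

$$\Phi=\mathbf 1\{\tau\le a+Nk\}+\sum_{j=1}^m\Big(2+\frac{N}{bk}\log\frac{W^{(j)}_{a+k}}{W^{(j)}_a}\Big)_+ .$$

*Then $\mathrm{FAR}\le\mathbb E\Phi$. If $\bar\Phi$ is the average over $n$ independent faithful prefixes of length $a+Nk$, then with probability at least $1-\delta$,*

$$\mathrm{FAR}\le\bar\Phi+\big(1+m(2+NB/b)\big)\sqrt{\log(1/\delta)/(2n)} .$$

*If $(p_t)_{t>a}$ is also ergodic and each detector's mean log-payoff is at most $-2b/N$, then $\mathbb E\Phi\to\mathrm{FAR}$ as $k\to\infty$.*

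The certificate covers outputs longer than any in the calibration data and uses no mixing rate. Its proof is in Appendix A.2.

## 4 SHARPNESS

In this section $m=1$ and $\varepsilon=0$. The calibrator is continuous and strictly decreasing, with $e(1)>0$ and $\int_0^1e=1$. The power mixture qualifies. For i.i.d. uniform $U_i$, set

$$S_k=\sum_{i\le k}\log e(U_i),\qquad q_k=\mathbb P(S_k>0),\qquad \psi(\alpha)=\mathbb P\big(\exists t:\ S_t\ge\log(1/\alpha)\big).$$

Thus $\psi(\alpha)\le\alpha$ is the FAR under independence. From now on $\theta\in(0,1)$ minimizes $\int e^\theta$, the minimum is $\rho$, and $I=\log(1/\rho)$. Then $q_k\asymp\rho^k/\sqrt k$ (Lemma 2).

### 4.1 FINITE HORIZONS: THE EXACT PRICE OF LENGTH

Let $\mathrm{FAR}^*_k(\alpha,T)$ be the supremum of $\mathbb P(\tau\le T)$ over all streams that satisfy Assumption 1 with the constant schedule of length $k$. Let $\gamma$ be Euler's constant, so $\exp(\gamma)\approx1.781$.

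**Theorem 3 (Worst-case false-alarm rate).** *For every $\eta\in(0,1)$ and all large $k$, the following hold simultaneously for all integers $T\ge k$ and all $\alpha\in[\exp(-\exp k),1)$:*

$$\mathrm{FAR}^*_k(\alpha,T)\ \le\ \psi(\alpha)+q_k\big[(\exp\gamma+\eta)\log T+k^2\big],$$

$$\mathrm{FAR}^*_k(\alpha,T)\ \ge\ \min\Big\{1,\ \psi(\alpha)+q_k\big[(\exp\gamma-\eta)\log T-k^2\big]\Big\}.$$

In particular, fix $\alpha$ and let $k\to\infty$ with $T\ge k$ and $q_k\log T\to x$. The worst-case FAR then converges to $\min\{1,\psi(\alpha)+\exp(\gamma)x\}$.

The upper bound (Appendix A.4) applies to each window a convex function whose derivative is a Gumbel distribution function. The lower bound repeats blocks over geometrically growing stages and lets disjoint parts of the probability space receive the best blocks in turn. In the resulting stream, every $k$ consecutive p-values are exactly i.i.d. uniform.

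### 4.2 UNBOUNDED HORIZONS: A SERIES TEST

**Theorem 4 (Necessary and sufficient memory).** *Fix a schedule $(k_t)$.*

*(a) If $\sum_tq_{k_t}/t<\infty$, the supremum of the FAR over all streams satisfying Assumption 1 tends to $0$ as $\alpha\to0$.*

*(b) If $\sum_tq_{k_t}/t=\infty$, some such stream has $\sup_tW_t=\infty$ almost surely. Its FAR is $1$ for every $\alpha$.*

The proof is in Appendix A.5. Suppose that $k_t=\lceil(\log\log t+\beta\log\log\log t)/I\rceil$ for large $t$. Then case (a) holds exactly when $\beta>1/2$. In particular, the constant $1/I$ in Corollary 1 cannot be lowered.

A different stopping rule cannot change the order $\log\log t$ without giving up linear delay. Call a deterministic rule *$u$-responsive*, for $u\in(0,1)$, if there is an integer $A\ge2$ with the following property. For all large $t$, the rule has stopped by time $At$ on every path with $p_{t+1},\ldots,p_{At}\le u$. The rule $\tau$ is $u$-responsive whenever $e(u)>1$.

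**Proposition 2 (A lower bound for other monitors).** *Suppose $k_t\le c\log\log t$ for all large $t$, where $c<1/\log(1/u)$. On some stream satisfying Assumption 1, every $u$-responsive rule stops almost surely.*

### 4.3 STATIONARY STREAMS: AN EXACT FLOOR

Let $x_k>0$ be the unique solution of $\mathbb E[S_k\mathbf 1\{S_k>-x\}]=0$, and put $u_k=\mathbb P(S_k>-x_k)$.

**Theorem 5 (Stationary floor).** *Take the constant schedule of length $k$. The supremum of the FAR over stationary streams satisfying Assumption 1 is at least $u_k$ for every $\alpha$, and it tends to $u_k$ as $\alpha\to0$. Moreover $u_k\sim\exp(1)\,q_k$ as $k\to\infty$.*

The proof is in Appendix A.6. Together with Theorem 1(a,b), it shows that the shortest window giving the power mixture level $\alpha$ on all stationary streams has length $(1+o(1))\log(1/\alpha)/I$.

The power mixture has $e\ge1/2$ and $e(0.04)>2$, so $u_2\ge q_2\ge1-0.96^2>0.078$. Tables indexed by position and previous score therefore cannot by themselves guarantee level $0.05$ at all lengths, even with unlimited data. This is consistent with SeqGuard's Theorem 1, whose hypothesis such tables do not ensure.

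## 5 DISCUSSION AND LIMITATIONS

**Size of the window.** For the power mixture $\rho$ is roughly $0.9$, so the remainder in (2) is small only for windows of many tens of checkpoints. The gain concerns long streams, such as token-level monitoring. For outputs of a few sentences the window is the entire past. We report no experiments.

**What is assumed.** Assumption 1 still asks for conditional calibration inside the window. Theorem 2 keeps SeqGuard's model of correctly specified cells. Proposition 1 replaces conditional calibration by stationarity.

**What is sharp.** The results of §4 are for one detector. We do not claim that the dependence on $m$, the rate in Theorem 2, or the term $k^2q_k$ in Theorem 3 is optimal.

## 6 CONCLUSION

Length-independent false-alarm control for a product of bets does not require conditioning on the whole past. A window of order $\log(1/\alpha)+\log\log t$ suffices under arbitrary longer-range dependence. The series $\sum_tq_{k_t}/t$ separates the schedules that allow such control from those under which a false alarm can be certain.

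## A PROOFS

We use three classical results.

* **Maximal ergodic inequality** (Yosida & Kakutani, 1939). If $(Z_i)$ is stationary and nonnegative, then $\mathbb P(\sup_n n^{-1}\sum_{i\le n}Z_i>x)\le\mathbb EZ_1/x$ for $x>0$.
* **DKW inequality** (Massart, 1990). The empirical distribution function of $n$ i.i.d. points satisfies $\mathbb P(\|\widehat F-F\|_\infty>x)\le2\exp(-2nx^2)$.
* **Local limit theorem** (Stone, 1965). Let $\Sigma_k$ be a sum of $k$ i.i.d. nonlattice variables with mean $0$ and variance $\sigma^2\in(0,\infty)$. For each $d>0$, uniformly in $x$,
$$\sigma\sqrt{2\pi k}\;\mathbb P(x<\Sigma_k\le x+d)=d\exp\big(-x^2/(2k\sigma^2)\big)+o(1).$$

### A.1 PROOF OF THEOREM 1

**Lemma 1.** *Suppose $\mathbb P(p\le u)\le u+\varepsilon$ for all $u$. If $g\ge0$ is nonincreasing and $g(p)\le\bar g$ almost surely, then $\mathbb Eg(p)\le\int_0^1g+\varepsilon\bar g$. For $\varepsilon=0$ no bound $\bar g$ is needed.*

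*Proof.* The set $\{g>x\}$ is an interval with left endpoint $0$, say of length $\ell_x$. So $\mathbb P(g(p)>x)\le\ell_x+\varepsilon$. Integrate over $0\le x<\bar g$. □

The sequence $t-k_t$ is nondecreasing. Hence, if $s-a\le k_s$, the conditioning in Assumption 1 at any $t\in(a,s]$ includes $p_{a+1},\ldots,p_{t-1}$. We call such an interval $(a,s]$ *covered*.

**Step 1: alarms up to $t_0$.** Let $M_t=\min(1,\alpha W_{t\wedge\tau})$ and $\mathcal F_t=\sigma(p_1,\ldots,p_t)$. Fix $t\le t_0$ and put $w_j=\omega_jW_{t-1}^{(j)}$. On $\{\tau\ge t\}$,

$$M_{t-1}=\alpha\sum_jw_j,\qquad M_t\le\sum_j\min\big(1,\alpha w_je(p_t^{(j)})\big).$$

Lemma 1, applied conditionally with $\bar g=1$, gives on this event

$$\mathbb E[M_t\mid\mathcal F_{t-1}]\le m\varepsilon+\sum_j\int_0^1\min(1,\alpha w_je(u))\,du\le M_{t-1}+m\varepsilon.\tag{3}$$

On $\{\tau<t\}$ we have $M_t=M_{t-1}$. Therefore $\mathbb P(\tau\le t)\le\mathbb EM_t\le\alpha+m\varepsilon t$. If $t_0=\infty$, this proves (2).

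**Step 2: later alarms.** For $s>t_0$ put

$$Z_s^{(j)}=\prod_{s-k_s<t\le s}e(p_t^{(j)})^\theta .$$

The interval $(s-k_s,s]$ is covered. Removing its factors from last to first with Lemma 1 gives $\mathbb EZ_s^{(j)}\le\rho^{k_s}$.

For $s>t_0$ we have $1\le s-k_s<s$. Let $D(s)$ be the number of iterations of the map $t\mapsto t-k_t$ that take $s$ into $[1,t_0]$. Each iteration moves by at most $k_s$, and the endpoint is at most $t_0=k_{t_0}\le k_s$. So $s\le(D(s)+1)k_s\le2D(s)k_s$. It follows that

$$R=\sum_{j=1}^m\ \sum_{t_0<s\le T}\frac{Z_s^{(j)}}{D(s)}\qquad\text{satisfies}\qquad\mathbb ER\le\Gamma_T .$$

Fix a finite $t\in(t_0,T]$. Let $t=s_N>\cdots>s_1>t_0\ge s_0$ be its iterates, so that $D(s_i)=i$. For each $j$,

$$\Big(\prod_{i=1}^NZ_{s_i}^{(j)}\Big)^{1/N}\le\frac1N\sum_{i=1}^NZ_{s_i}^{(j)}\le\sum_{i=1}^N\frac{Z_{s_i}^{(j)}}{i}\le R .$$

The windows $(s_{i-1},s_i]$ partition $(s_0,t]$. Hence

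$$W_t\le R^{N/\theta}\,W_{s_0}.\tag{4}$$

If $t=\tau$, then $W_t>W_{s_0}$, which forces $R>1$. Markov's inequality bounds the probability of this by $\Gamma_T$. Together with Step 1, this proves (2).

**Step 3: part (a).** For $u\in(0,1]$ the number $u^\kappa$ is nonincreasing in $\kappa$. Chebyshev's sum inequality therefore gives

$$\frac{\sum\kappa u^\kappa}{\sum u^\kappa}\le\frac12,\qquad\frac{\sum\kappa^2u^\kappa}{\sum\kappa u^\kappa}\le\frac{\sum\kappa^2}{\sum\kappa}=\frac{19}{30}<\frac23 .$$

The first inequality says that $\int_0^ue\ge2ue(u)$. The ratio $e(u/m^3)/e(u)$ is the average of $m^{3(1-\kappa)}$ with weights proportional to $\kappa u^\kappa$. By Jensen's inequality and the second bound, it is at least $m$. Writing $e^{-1}$ for the inverse function, we obtain $e^{-1}(my)\ge m^{-3}e^{-1}(y)$ for $y\ge1$.

Return to Step 1, on $\{\tau\ge t\}$. Put

$$y=\frac1{\alpha W_{t-1}}>1,\qquad w=\max_jw_j,\qquad v=e^{-1}\Big(\frac1{\alpha w}\Big).$$

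Since $1/(\alpha w)\le my$, we have $v\ge m^{-3}e^{-1}(y)$. An alarm at time $t$ requires some payoff to be at least $y$. Thus

$$\mathbb P(\tau=t\mid\mathcal F_{t-1})\le m\,e^{-1}(y)+m\varepsilon\le m^4v+m\varepsilon .$$

For the detector attaining $w$,

$$\int_0^1\min(1,\alpha we)=\alpha w+v-\alpha w\int_0^ve\le\alpha w-v .$$

So (3) improves to

$$\mathbb E[M_t\mid\mathcal F_{t-1}]\le M_{t-1}+(1+m^{-4})m\varepsilon-m^{-4}\,\mathbb P(\tau=t\mid\mathcal F_{t-1}).$$

Summing over time gives $(1+m^{-4})\,\mathbb P(\tau\le t)\le\alpha+(1+m^{-4})m\varepsilon t$ for $t\le t_0$. This proves (a).

**Step 4: part (b).** If $k<\tau<\infty$, write $\tau=r+Nk$ with $1\le r\le k$ and $N\ge1$. Since $W_\tau>W_r$, some $j$ has $\prod_{i\le N}Z^{(j)}_{r+ik}>1$, and hence $N^{-1}\sum_{i\le N}Z^{(j)}_{r+ik}>1$. For fixed $(r,j)$ the sequence $(Z^{(j)}_{r+ik})_{i\ge1}$ is stationary with mean at most $\rho^k$. The maximal ergodic inequality and a union bound over $(r,j)$ give $mk\rho^k$. □

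*Proof of Remark 1.* Take $T=\infty$ and $G=\{R\le\eta^\theta\}$. On $G$, inequality (4) gives $W_\sigma\le W_{\sigma\wedge t_0}+\eta\sum_{r=1}^{t_0}W_r$. Take expectations, using that $(W_t)_{t\le t_0}$ is a supermartingale. For predictable calibrators, Steps 1 and 2 apply with the enlarged conditioning. □

### A.2 PROOFS OF COROLLARY 1, THEOREM 2 AND PROPOSITION 1

*Corollary 1.* For $t\ge k\ge c$, the increments of $c\log\log(t+2)$ are at most $1$. So $(k_t)$ is a schedule, and $k\le t_0\le2k$ when $k$ is large. For $t>t_0$ we have $\rho^{k_t}\le\rho^k(\log(t+2))^{-cI}$. Since $cI>1$,

$$\Gamma_\infty\le2m\rho^k\sum_{t\ge1}\frac{k+1+c\log\log(t+2)}{t\,(\log(t+2))^{cI}}\le Cmk\rho^k .$$

Apply Theorem 1. For the last claim, take the least $k\ge C$ with $Cmk\rho^k\le\alpha/(1+m^4)$. □

*Theorem 2.* By DKW and a union bound, with probability at least $1-\delta$ every cell has $\|\widehat F_c-F_c\|_\infty\le\varepsilon_n$. Fix such a table. A score $s$ in cell $c$ receives $p\ge\widehat F_c(s)\ge F_c(s)-\varepsilon_n$, and $F_c(s)$ is super-uniform given the past. So Assumption 1 holds for every schedule, with $\varepsilon=\varepsilon_n$.

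Every calibrator satisfies $ue(u)\le1$, and $p\ge1/(n+1)$. We may therefore take $\bar e=n+1$. Then (1) holds with $\theta=1/4$ and $\rho=(1+\rho_0)/2$. Apply Corollary 1 with $c=2/I$ and the least admissible $k$ for which $\rho^k\le\varepsilon_n$. As $\varepsilon_n\le1/2$, this $k$ is at most a constant times $\log(1/\varepsilon_n)$. □

*Proposition 1.* Let $Y_i^{(j)}=\log(W^{(j)}_{a+ik}/W^{(j)}_{a+(i-1)k})$. Suppose $a+Nk<\tau<\infty$, and put $N'=\lceil(\tau-a)/k\rceil>N$. Some $j$ has $W_\tau^{(j)}>W_a^{(j)}$. Completing the last block loses less than $bk$, so $\sum_{i\le N'}Y_i^{(j)}>-bk$. Hence

$$\frac1{N'}\sum_{i\le N'}\Big(2+\frac{N}{bk}Y_i^{(j)}\Big)_+>2-\frac N{N'}>1 .$$

The maximal ergodic inequality and a union bound over $j$ give $\mathrm{FAR}\le\mathbb E\Phi$. The confidence bound is Hoeffding's inequality, since $0\le\Phi\le1+m(2+NB/b)$. In the ergodic case, $Y_1^{(j)}/k$ converges boundedly to the mean log-payoff. The sum in $\Phi$ then tends to $0$ in expectation, while $\mathbb P(\tau\le a+Nk)\to\mathrm{FAR}$. □

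### A.3 TWO LEMMAS FOR THE SHARP RESULTS

We now work in the setting of §4. Put $b=-\log e(1)>0$, so that every log-payoff is at least $-b$. The law of $S_k$ has no atoms, and $q_k>0$.

If $(a,s]$ is covered and $g\ge0$ is nonincreasing in each argument, then

$$\mathbb Eg(p_{a+1},\ldots,p_s)\le\mathbb Eg(U_1,\ldots,U_{s-a}).\tag{5}$$

To see this, use Lemma 1 conditionally to replace the arguments by independent uniforms, from last to first. Each integration preserves monotonicity in the remaining arguments.

The first lemma is a form of the estimate of Bahadur & Ranga Rao (1960).

**Lemma 2.** *We have $q_k\asymp\rho^k/\sqrt k$. There is $C$ such that $\mathbb P(S_k>x)\le Cq_k\exp(-\theta x)$ for all $k\ge1$ and all real $x$. Also $\mathbb P(S_k>x)=(1+o(1))\,q_k\exp(-\theta x)$ uniformly in $|x|\le k^{1/4}$.*

*Proof.* The function $z\mapsto\int e(u)^zdu$ is strictly convex on $[0,1]$ and equals $1$ at both ends, so its minimizer $\theta$ is interior. Let $\widetilde{\mathbb P}$ make the $U_i$ i.i.d. with density $e(u)^\theta/\rho$. Under it, $\log e(U_i)$ is nonlattice, with mean $0$ and finite variance $\sigma^2>0$. Changing measure gives

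$$\mathbb P(S_k>x)=\rho^k\exp(-\theta x)\int_0^\infty\theta\exp(-\theta z)\,\widetilde{\mathbb P}(x<S_k\le x+z)\,dz .$$

By the local limit theorem for unit intervals, $\sqrt k\,\widetilde{\mathbb P}(x<S_k\le x+z)\le C(z+1)$ for all $x,z,k$. For fixed $z$ the same quantity tends to $z/(\sigma\sqrt{2\pi})$, uniformly in $|x|\le k^{1/4}$. So the integral is always $O(k^{-1/2})$. By dominated convergence it is $(1+o(1))/(\theta\sigma\sqrt{2\pi k})$ uniformly in that range. All three claims follow. □

The second lemma drives the wealth up on a prescribed event while every short window remains i.i.d.

**Lemma 3.** *Fix $J\in(0,\exp\gamma)$. There are constants $C$ and $k^*$ with the following property. Given integers $A\ge k\ge k^*$ and $n\ge1$, and a uniform variable $V$, one can construct $\xi_1,\ldots,\xi_n$ from $V$ and independent auxiliary randomness so that:*

*(i) any $k$ or fewer consecutive terms are i.i.d. uniform, and the first $\min(k,n)$ terms use only the auxiliary randomness;*

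*(ii) almost surely on $\{V<Jq_k(\log(n/A)-Ck)\}$, some partial sum $\sum_{s\le t}\log e(\xi_s)$ with $t\le n$ is at least $(b+1)A$.*

*Proof.* **Constants.** As $\Delta\downarrow0$,

$$-\Delta\sum_{r\ge0}\exp(-\Delta r)\log\big((r+1)J\Delta\big)\ \longrightarrow\ -\int_0^\infty\exp(-x)\log(Jx)\,dx=\gamma-\log J>0 .$$

We can therefore fix $\Delta,\zeta>0$ such that the numbers $y_r=-\big(\log((r+1)J\Delta)+\zeta\big)/\theta$ satisfy

$$2c:=\sum_{r\ge0}\exp(-\Delta r)\,y_r>0 .$$

Put $\nu=J\Delta q_k$. For $r\le k$ we have $|y_r|=O(\log k)$. So Lemma 2 gives, for large $k$,

$$\mathbb P(S_k>y_r)\ge(r+1)\nu\quad(0\le r\le k),\qquad(k+1)\nu<1.\tag{6}$$

**Construction.** The *gain* of a block $z\in(0,1]^k$ is $\sum_l\log e(z_l)$. Its *rank* is $\mathbb P(S_k>y)$, evaluated at $y$ equal to its gain. A uniform block has uniform rank.

For $i\ge1$, let $V_i$ be the fractional part of $V+(k+1-i)\nu$. Draw $B_i$ from the conditional law of a uniform block given that its rank is $V_i$. Since $V_i$ is uniform, $B_i$ is a uniform block. Call its gain $Y_i$.

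Stage $i$ consists of $k$ fresh independent uniforms followed by $\lceil A\exp(\Delta i)\rceil$ copies of $B_i$. Concatenate the stages and keep the first $n$ terms. A window of length at most $k$ meets the copies of at most one block, and it meets distinct coordinates of that block. Its other terms are fresh. This proves (i).

**The crossing.** Let $i=k+1+\lfloor V/\nu\rfloor$. Then $V_i<\nu$, and $V_{i-r}=V_i+r\nu<(r+1)\nu$ for $0\le r\le k$. By (6), $Y_{i-r}>y_r$ for these $r$. All gains are at least $-bk$. Thus, for large $k$,

$$\sum_{r=0}^{i-1}\exp(-\Delta r)\,Y_{i-r}\ \ge\ \sum_{r=0}^k\exp(-\Delta r)\,y_r-bk\sum_{r>k}\exp(-\Delta r)\ \ge\ c .$$

In each stage, the fresh terms cost at most $bk$, and so does rounding up the number of copies. The sum of log-payoffs through stage $i$ is therefore at least

$$cA\exp(\Delta i)-2bki\ \ge\ A\big(c\exp(\Delta i)-2bi\big)\ \ge\ (b+1)A,$$

because $i>k\ge k^*$ and $k^*$ is large.

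Stage $i$ ends by position $C_1kA\exp(\Delta i)$, where $C_1$ depends only on $\Delta$. Also $\Delta i\le\Delta(k+1)+V/(Jq_k)$. Choose $C$ so that $Ck\ge\Delta(k+1)+\log(C_1k)$ for all $k\ge1$. On the event in (ii), stage $i$ then ends by position $n$. □

### A.4 PROOF OF THEOREM 3

**Upper bound.** By (5), $\mathbb P(\tau\le k)\le\psi(\alpha)$. By Step 2 of Appendix A.1 and Lemma 2, for large $k$,

$$\mathbb P(k<\tau\le k^3)\le4k\rho^k\log k\le k^2q_k .$$

It remains to treat $k^3<\tau\le T$.

Let $F(x)=\exp(-\exp(-x-\gamma))$, so that $-F^{-1}(v)=\gamma+\log\log(1/v)$. Define

$$\varphi(y)=\int_{-\infty}^yF(x)\,dx=\int_0^1\big(y-F^{-1}(v)\big)_+dv,\qquad h(w)=-\frac1w\int_0^wF^{-1}(v)\,dv .$$

Then $\varphi\ge0$, and $\varphi(y)\ge w(y+h(w))$ for $w\in(0,1]$. The function $h$ is nonincreasing with $h(1)=0$. By Fubini's theorem and the substitution $x=\log(1/v)$,

$$\int_0^1h(w)\,dw=\int_0^\infty(\gamma+\log x)\,x\exp(-x)\,dx=\gamma+(1-\gamma)=1 .$$

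So $N^{-1}\sum_{i\le N}h(i/N)\to1$ as $N\to\infty$. Taking $w=i/N$ gives, for all real $y_1,\ldots,y_N$,

$$\sum_{i=1}^N\frac{\varphi(y_i)}i\ \ge\ \frac1N\sum_{i=1}^Ny_i+\frac1N\sum_{i=1}^Nh(i/N).\tag{7}$$

Let $Y_i=\log(W_{ik}/W_{(i-1)k})$. If $k^3<\tau\le T$, then $N=\lceil\tau/k\rceil>k^2$ and $\sum_{i\le N}Y_i>-bk$. By (7), on this event

$$\sum_{i\le\lceil T/k\rceil}\frac{\varphi(\theta Y_i)}{i}\ge1-o(1),$$

where the $o(1)$ is deterministic and depends only on $k$ and $e$. On the other hand, (5), Lemma 2 and dominated convergence give

$$\mathbb E\varphi(\theta Y_i)\le\int_{\mathbb R} F(x)\,\mathbb P(\theta S_k>x)\,dx=(1+o(1))\,q_k\int_{\mathbb R} F(x)\exp(-x)\,dx=(\exp\gamma+o(1))\,q_k .$$

For $k\ge6$ we have $\sum_{i\le\lceil T/k\rceil}1/i\le1+\log(2T/k)\le\log T$. Markov's inequality now yields $\mathbb P(k^3<\tau\le T)\le(\exp\gamma+\eta)\,q_k\log T$ for large $k$.

**Lower bound.** Let $p_1,\ldots,p_k$ be i.i.d. uniform and put $\psi_k=\mathbb P(\tau\le k)$. Then

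$$\psi(\alpha)-\psi_k\le\sum_{t>k}q_t=O(q_k).$$

For $T<2k$, an i.i.d. stream therefore already attains the claimed bound.

Let $T\ge2k$. Using extra randomness, draw $V$ uniformly from $(1-\psi_k,1)$ if $\tau\le k$, and uniformly from $(0,1-\psi_k)$ otherwise. Then $V$ is uniform. Append the sequence of Lemma 3 with

$$J=\exp\gamma-\eta,\qquad n=T-k,\qquad A=k+\lceil\log(1/\alpha)\rceil,$$

and continue with fresh uniforms after time $T$. By (i), every $k$ consecutive p-values are i.i.d. uniform, including across the joins. So Assumption 1 holds.

The restriction on $\alpha$ gives $\log A\le k+2$, and hence $\log(n/A)\ge\log T-4k$. Put $v=Jq_k(\log T-(C+4)k)$. By (ii), on $\{V<v\}$ the log-wealth reaches $-bk+(b+1)A\ge\log(1/\alpha)$ by time $T$. An alarm thus occurs on $\{V<v\}\cup\{V>1-\psi_k\}$. This event has probability at least $\min(1,\psi_k+v)$, which gives the claim for large $k$. □

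### A.5 PROOFS OF THEOREM 4 AND PROPOSITION 2

*Theorem 4(a).* Let $K_i=\min(i,k_{2^i})$ for $i\ge1$. By Lemma 2, $q_k$ is within constant factors of a decreasing summable sequence. Cauchy condensation gives $\sum_iq_{k_{2^i}}<\infty$, and hence $\sum_iq_{K_i}<\infty$.

Fix $i$ with $2^i\ge bi^2$. Cut the stream after time $2^i$ into blocks of length $K_i$, with gains $Y_1,Y_2,\ldots$ Each block is covered. Suppose $2^{i+1}<\tau\le2^{i+2}$, and let $N=\lceil(\tau-2^i)/K_i\rceil$. Then $2^i/K_i\le N\le4\cdot2^i/K_i$. Since $W_\tau>W_{2^i}$, we have $\sum_{l\le N}Y_l>-bK_i$. Therefore

$$\sum_{l\le4\cdot2^i/K_i}(2+Y_l)_+\ \ge\ 2N-bK_i\ \ge\ 2^i/K_i .$$

Markov's inequality, (5) and Lemma 2 give

$$\mathbb P(2^{i+1}<\tau\le2^{i+2})\le4\,\mathbb E(2+S_{K_i})_+\le Cq_{K_i}.$$

So $\mathbb P(t<\tau<\infty)\to0$ as $t\to\infty$, uniformly over streams and over $\alpha$.

For fixed $t$, an alarm by time $t$ requires one of the first $t$ payoffs to be at least $\alpha^{-1/t}$. Each payoff has mean at most $1$, so $\mathbb P(\tau\le t)\le t\alpha^{1/t}$. Let $\alpha\to0$ and then $t\to\infty$. □

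*Theorem 4(b).* We use Lemma 3 with $J=1$, taking $k^*\ge2$.

Suppose first that the schedule is bounded, and fix $k\ge\max(k^*,\sup_tk_t)$. Concatenate independent segments from the lemma. For the segment that starts after position $a$, take $A=a+k$ and take $n$ so large that the event in (ii) is certain. Every $k$ consecutive terms are i.i.d. uniform. The log-wealth reaches $-ba+(b+1)A\ge a$ in that segment, so it is unbounded.

Now suppose the schedule is unbounded. It takes each value $k$ on a finite interval $(a_k,a_{k+1}]$, with $a_k\ge k-1$. Let $H_k=\sum_{a_k<t\le a_{k+1}}1/t$, so that $\sum_kq_kH_k=\infty$. For $k\ge k^*$, fill the $k$-th interval with a segment from the lemma, using $A=a_k+k$, $n=a_{k+1}-a_k$ and a uniform variable $V^{(k)}$. Take the segments independent, and fill the earlier positions with fresh uniforms.

Because $t-k_t$ is nondecreasing, any window $(t-k_t,t]$ meets the $k$-th interval in at most $k$ consecutive positions. Its terms are therefore i.i.d. uniform, and Assumption 1 holds.

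We have $H_k\le\log(1+n/a_k)$ and $A\le3a_k$. If $H_k\ge1$, these give $\log(n/A)\ge H_k-2$. So on the event

$$E_k=\{V^{(k)}<q_k(H_k-2-Ck)\},$$

which is empty when $H_k<1$, the log-wealth reaches $-ba_k+(b+1)A\ge k$. The events $E_k$ are independent. Their probabilities have infinite sum, since $\sum q_kH_k=\infty$ and $\sum kq_k<\infty$. By the second Borel–Cantelli lemma, infinitely many occur. □

*Proposition 2.* Fill each interval $(2^i,2^{i+1}]$, $i\ge0$, with $\ell_i=k_{2^{i+1}}$-periodic terms as follows. Partition the indices $i$ into consecutive groups, where the $n$-th group has $\lceil\log(n+1)\rceil$ members. The $n$-th *epoch* is the union of the intervals in the $n$-th group, say $(t_n,t_{n+1}]$. Within an epoch, enlarge all the periods $\ell_i$ to the common value $k_{t_{n+1}}$, and fill the whole epoch by repeating one uniform block of that length. Take the blocks and $p_1$ independent, with $p_1$ uniform.

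Any window $(t-k_t,t]$ meets the $n$-th epoch in at most $k_{t_{n+1}}$ consecutive positions, so Assumption 1 holds. We have $\log t_{n+1}=O(n\log n)$. For large $n$, all p-values in the $n$-th epoch are at most $u$ with probability at least

$$u^{k_{t_{n+1}}}\ge(\log t_{n+1})^{-c\log(1/u)}.$$

These probabilities have infinite sum, because $c\log(1/u)<1$. By independence, infinitely many such epochs occur almost surely. Since $t_{n+1}/t_n\to\infty$, every $u$-responsive rule stops, whatever its constant $A$. □

### A.6 PROOF OF THEOREM 5

Let $g_k(x)=\mathbb E[S_k\mathbf 1\{S_k>-x\}]$. The law of $S_k$ has no atoms and its support contains $[-bk,0]$. So $g_k$ is continuous and strictly decreasing on $[0,bk]$, and it is constant afterwards. Also $g_k(0)>0$, and $g_k(bk)=\mathbb ES_k<0$ by Jensen's inequality. Thus $x_k$ exists and is unique, and

$$\mathbb E(1+S_k/x_k)_+=u_k+g_k(x_k)/x_k=u_k .$$

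**Upper bound.** Let $Y_i=\log(W_{ik}/W_{(i-1)k})$ and fix an integer $N>bk/x_k$. Suppose $Nk<\tau<\infty$. Over the first $\lceil\tau/k\rceil$ blocks the $Y_i$ sum to more than $-bk$, so the average of $(1+Y_i/x_k)_+$ exceeds $1-bk/(Nx_k)$. The maximal ergodic inequality, (5) and the bound $\mathbb P(\tau\le t)\le t\alpha^{1/t}$ give

$$\mathrm{FAR}\le Nk\,\alpha^{1/(Nk)}+\frac{u_k}{1-bk/(Nx_k)} .$$

Let $\alpha\to0$ and then $N\to\infty$.

**Lower bound.** Fix $x\in(0,x_k)$, and let $\mathcal B$ be the set of blocks with gain above $-x$. Toss one coin with heads probability $\mathbb P(S_k>-x)$. On heads, draw blocks $(B_i)_{i\in\mathbb Z}$ independently and uniformly from $\mathcal B$. On tails, draw them from its complement. Unconditionally, each $B_i$ is a uniform block.

Cycle $i$ consists of $k$ fresh uniforms followed by $n$ copies of $B_i$. Concatenate the cycles and shift by an independent phase, uniform on $\{0,\ldots,(n+1)k-1\}$. The stream is stationary. As in Lemma 3, every $k$ consecutive terms are i.i.d. uniform.

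On heads, the total log-payoffs of the cycles are i.i.d. with mean $n\,g_k(x)/\mathbb P(S_k>-x)+\mathbb ES_k$. This is positive for large $n$, so $W_t\to\infty$ along the ends of cycles. Hence $\mathrm{FAR}\ge\mathbb P(S_k>-x)$ for every $\alpha$. Let $x\uparrow x_k$.

**Asymptotics.** For fixed $x>0$, Lemma 2 and dominated convergence give

$$\frac{g_k(x)}{q_k}=\frac1{q_k}\Big(\int_{-x}^\infty\mathbb P(S_k>y)\,dy-x\,\mathbb P(S_k>-x)\Big)\ \longrightarrow\ \exp(\theta x)\Big(\frac1\theta-x\Big).$$

Since $g_k$ is nonincreasing, $x_k\to1/\theta$. Lemma 2 then yields $u_k\sim\exp(1)\,q_k$. □
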